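# An Approximation Scheme and a Quasi-Polynomial Formulation for Robust Scheduling with Discrete Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage robust single-machine problem in which the activities are ordered first, an adversary then raises at most $\Gamma$ start-time dependent costs, and the start times are chosen last. Under continuous budgeted uncertainty, this problem has a compact mixed-integer formulation. Under discrete budgeted uncertainty, it has been conjectured to be $\Sigma_2^p$-hard, which would make such a formulation unlikely. We show that an arbitrarily small error removes this obstacle, up to quasi-polynomial size. Our main result is a deterministic quasi-polynomial-time approximation scheme for the discrete adversarial problem. It allows arbitrary nonnegative costs and never exceeds the budget. Consequently, a near-optimal robust ordering can be read off a single mixed-integer program of quasi-polynomial size, whose only integer variables are the ordering variables. In contrast, if one attack affects a whole time slot or a whole activity, the adversarial problem with $n$ activities is NP-hard to approximate within $n^{1/4-\varepsilon}$.

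## 1 Introduction

In many scheduling applications, the sequence of activities has to be announced before prices are known, whereas their timing can still be adapted. Rodríguez-Ballesteros et al. (2026) model this situation as a two-stage robust problem with start-time dependent costs and the budgeted uncertainty sets of Bertsimas and Sim (2004). For continuous budgets, they obtain a compact mixed-integer program by linear programming duality. For discrete budgets, duality is not available. They use scenario generation instead, which scales considerably worse, and conjecture that the problem is $\Sigma_2^p$-hard. Their evidence is the NP-hardness of the adversarial problem in a variant where an attack affects an entire time slot.

Discrete uncertainty often moves two-stage problems up the polynomial hierarchy (see Goerigk et al., 2022; Grüne et al., 2026; Poss et al., 2026). These results concern exact optimization. A decision maker would usually be content with a single program whose solution is provably close to optimal. Such a program has to evaluate every ordering almost exactly, which leads to the question of how well the adversarial problem can be approximated.

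For a fixed ordering, the adversary interdicts shortest paths in a directed grid. The continuous version of shortest path interdiction is a flow problem (Fulkerson and Harding, 1977). On general graphs, the discrete version is NP-hard to approximate within any factor below 2 (Khachiyan et al., 2008), and within any constant under the Unique Games Conjecture (Lee, 2017). Pan and Schild (2016) prove strong NP-hardness on planar digraphs with interdiction costs and list approximability as open. Kolman (2017) solves the undirected planar case with unit lengths in time exponential in the target distance. We are not aware of an approximation scheme that covers the grids arising here.

Our contributions are as follows. First, we give a quasi-polynomial-time approximation scheme for the discrete adversarial problem, with no restriction on the durations, the sizes of the deviations, or the budget (Theorem 1). Second, we derive an approximate mixed-integer formulation of quasi-polynomial size for the two-stage problem (Corollary 6). Thus, approximating that problem is not $\Sigma_2^p$-hard unless $\Sigma_2^p$ lies in nondeterministic quasi-polynomial time. We do not address the conjecture on exact optimization. Third, we strengthen the NP-hardness for time-slot attacks to polynomial inapproximability, and prove the same for activity attacks (Theorem 7). These extensions therefore behave very differently from the base model.

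The algorithm uses several familiar tools: recursion with coarse boundary information (Arora, 1998), step-function profiles (Bansal et al., 2006), cheap balanced cuts (Adamaszek and Wiese, 2013), and shifting (Baker, 1994). The new ingredient is a dichotomy. Either a few additional attacks create enough slack to absorb the rounding error of a cut, or solutions computed earlier for smaller instances supply a separator with a short description.

Section 2 describes the problem and its shortest path representation. Section 3 develops the approximation scheme and the formulation. Section 4 treats the extended attacks, and Section 5 concludes.

## 2 Problem description

We first recall the robust problem and then collect the properties of its second stage that we need. Logarithms are to base 2.

### 2.1 Robust setting

We are given a set $J$ of $n$ activities with positive integer durations $d_j$, and a set $\mathcal T=\{0,\dots,T-1\}$ of possible start times. A first-stage solution is an ordering, encoded by binary precedence variables $\mathbf y$. The set $\mathcal X(\mathbf y)$ contains the non-preemptive single-machine schedules that follow this ordering, where $x_{jt}=1$ means that $j$ starts at time $t$. Orderings without a schedule are easy to recognize and are disregarded.

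For nonnegative rational data $\underline c,\hat c$ and an integer $\Gamma\ge 0$, let
$$
\mathcal U_D(\Gamma)=\Big\{\mathbf c:\ c_{jt}=\underline c_{jt}+\hat c_{jt}\delta_{jt},\ \ \delta_{jt}\in\{0,1\},\ \ \sum_{j,t}\delta_{jt}\le\Gamma\Big\}.
$$
The adversarial problem and the two-stage problem are
$$
\operatorname{Adv}(\mathbf y)=\max_{\mathbf c\in\mathcal U_D(\Gamma)}\ \min_{\mathbf x\in\mathcal X(\mathbf y)}\ \sum_{j,t}c_{jt}x_{jt},
\qquad
\operatorname{OPT}=\min_{\mathbf y}\operatorname{Adv}(\mathbf y).
$$

### 2.2 The second stage as a shortest path problem

Fix an ordering and number the activities accordingly. Activity $i$ starts at time $s_i+d_1+\dots+d_{i-1}$, where the accumulated idle times satisfy
$$
0\le s_1\le\dots\le s_n\le S:=T-1-(d_1+\dots+d_{n-1}).
$$
We call the pairs $(i,s)$ with $0\le s\le S$ *events*. We number them $1,\dots,N$ by increasing $s$, breaking ties by increasing $i$, and write $i_\tau$ for the activity of event $\tau$. Note that $n\le N\le nT$. A schedule is then an increasing sequence of events whose activities are $1,\dots,n$.

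We define an acyclic digraph with vertices $(i,\tau)$, for *rows* $0\le i\le n$ and *columns* $0\le\tau\le N$. It has the following arcs:

- arcs $(i,\tau-1)\to(i,\tau)$ and $(i,\tau)\to(i-1,\tau)$ of length zero;
- for each event $\tau$, an arc $(i_\tau-1,\tau-1)\to(i_\tau,\tau)$, which we identify with the event.

An *attack* is a set $A$ of events. Under $A$, the length $\ell_A$ of an event is its nominal cost, plus its deviation if the event belongs to $A$. Every schedule gives a path from $(0,0)$ to $(n,N)$ of the same cost. Conversely, the arcs on which such a path first enters rows $1,\dots,n$ form a schedule. Hence the optimal second-stage cost is $\operatorname{dist}_A((0,0),(n,N))$.

A *window* $X=[a,b]$ with $a<b$ is the subgraph induced by columns $a,\dots,b$. Its *width* is $|X|=b-a$. A path in $X$ *traverses* $X$ if it leads from column $a$ to column $b$.

For a positive integer $\sigma$, a *$\sigma$-potential for $A$* on $X$ is an integer function $\varphi$ on the vertices of $X$ with
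$$
\varphi(z')-\varphi(z)\le\sigma\,\ell_A(z,z')\qquad\text{for every arc }(z,z')\text{ of }X.
$$
We call $\varphi(z)$ the *level* of $z$. The *span* of an event $(z,z')$ is the possibly empty real interval $[\varphi(z),\varphi(z')]$. To *clip* a value $v$ to an interval $[u,u']$ means to replace it by $\min\{u',\max\{u,v\}\}$. We use three elementary facts.

**(P1)** Within a column, levels are nondecreasing in the row. The same holds for distances from a fixed vertex.

**(P2)** After clipping to $[u,u']$, the function $\varphi$ is a $\sigma$-potential for the set of those events of $A$ whose spans meet $[u,u']$.

**(P3)** For every event $(z,z')$ of $X$, every path traversing $X$ has a vertex of level at most $\varphi(z)$ or a vertex of level at least $\varphi(z')$.

Fact (P1) follows from the zero arcs within a column. For (P2), clipping never enlarges a positive difference or makes a nonpositive one positive, and the omitted events have nonpositive difference after clipping. For (P3), consider the arc on which the path moves from the column of $z$ to that of $z'$, and apply (P1).

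## 3 Proposed methodology

This section proves our main result and derives the formulation from it.

**Theorem 1.** *For every ordering $\mathbf y$ and every $\varepsilon\in(0,1/2]$, a scenario $\mathbf c\in\mathcal U_D(\Gamma)$ with*
$$
\min_{\mathbf x\in\mathcal X(\mathbf y)}\sum_{j,t}c_{jt}x_{jt}\ \ge\ (1-\varepsilon)\operatorname{Adv}(\mathbf y)
$$
*can be computed deterministically in time $2^{O(\varepsilon^{-5}\log^{11}(nT/\varepsilon))}$ times a polynomial in the input size.*

There are two natural ways to decompose an optimal attack. We can cut the window in the middle and guess a rounded potential on the cut. However, a short path may cross many cuts and collect a rounding error at each. We can also cut the range of levels and treat the parts independently. However, their solutions may then count the length of the same arc twice. We show that a suitable combination of the two cuts always avoids both difficulties.

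### 3.1 The dynamic program

We solve the more general problem of maximizing the distance between two given vertices, in order of increasing width. A *library below width $w$* contains an attack $R(z,z',k)$ for every $k\le N$ and all vertices $z,z'$ in the first and last column, respectively, of a window of width less than $w$. This attack has at most $k$ events and satisfies
$$
\operatorname{dist}_{R(z,z',k)}(z,z')\ \ge\ \tfrac12\max_{|A|\le k}\operatorname{dist}_A(z,z').
$$
Theorem 1 will follow from the next lemma.

**Lemma 2.** *Let all costs be integers, let $q\ge4$ be a power of two, and let $L$ be a positive integer. Let $z_0,z_1$ lie in the first and last column of a window $X_0$, and let a library below width $|X_0|$ be given. With $2^{O(q^5\log^{11}(NLq))}$ arithmetic operations, one can compute an attack $B$ with $|B|\le\Gamma$ and the following property. If $\operatorname{dist}_{A^*}(z_0,z_1)\ge L$ for some attack with $|A^*|\le\Gamma$, then $\operatorname{dist}_B(z_0,z_1)\ge(1-1/q)^2L$.*

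We work in the setting of this lemma until its proof is complete, and assume $\Gamma\le N$. Set $\rho=\lceil5\log N\rceil+3$. Let $K$ be the least power of two with $K\ge3\rho q$, let $p$ be the least integer with $2^p>KL$, and set $U=2^p-1$. All levels will lie in $\{0,\dots,U\}$.

**Barriers.** A *barrier* of a window is a pair $(Z^-,Z^+)$ of vertex sets that together cover the window, such that every arc has its tail in $Z^+$ or its head in $Z^-$. Taking unions of barriers of consecutive windows gives a barrier of the combined window.

A library entry $R=R(z,z',k)$ and a threshold $\theta$ define a barrier of the window between $z$ and $z'$. With $\chi=\operatorname{dist}_R(z,\cdot)$ on that window, it is
$$
Z^-=\{\chi\le\theta\},\qquad Z^+=\{\chi>\theta\}\cup\{\text{tails of arcs whose head has }\chi>\theta\}.
\tag{1}
$$
We call these sets, and all single vertices, *elementary*. Their number is polynomial in $N$.

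**Demands.** A *demand* $\mathcal D$ consists of a window $X\subseteq X_0$ and a list of *terminals*. Each terminal is a *source* or a *sink* $(Z,v)$, where $Z$ is elementary and $v\in\{0,\dots,U\}$. The set $Z$ need not be contained in $X$. A union of $j$ elementary sets with a common value is shorthand for $j$ terminals.

An attack $B$ *$\sigma$-satisfies* $\mathcal D$, for real $\sigma\ge0$, if
$$
\sigma\,\ell_B(P)\ge v'-v
$$
for every source $(Z,v)$, every sink $(Z',v')$, and every path $P$ in $X$ from $Z$ to $Z'$. The least such $\sigma$, or $\infty$ if there is none, is the *stretch* of $B$. It can be computed by shortest paths, and it does not increase when events are added to $B$.

**The table.** Let $Q=2+\rho Q_0$, where $Q_0=O(K^5p^4)$ is the bound from Lemma 5 below. For every demand $\mathcal D$ with at most $Q$ terminals and every $0\le j\le N$, we compute attacks $B_r[\mathcal D,j]$ as follows.

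- $B_0[\mathcal D,j]$ has minimum stretch among the attacks with at most $\min\{j,1\}$ events.
- For $r=1,\dots,\rho$, consider all unions of at most four entries of table $B_{r-1}$. Among those with at most $j$ events, $B_r[\mathcal D,j]$ has minimum stretch.

The output is $B_\rho[\mathcal D_0,\Gamma]$. Here $\mathcal D_0$ has window $X_0$, source $(\{z_0\},0)$, and sink $(\{z_1\},(1-1/q)KL)$.

There are $2^{O(Q\log(NLq))}$ demands, and $Q=O(q^5\log^{10}(NLq))$. This gives the claimed running time. The rest of the argument is only used in the analysis.

### 3.2 Two ways of splitting a demand

A potential $\varphi$ on $X=[a,b]$ *respects* $\mathcal D$ if $\varphi\le v$ on every source $(Z,v)$ and $\varphi\ge v$ on every sink $(Z,v)$, at all their vertices in $X$.

A *witness* for $\mathcal D$ is a tuple $(A,\varphi,H,\sigma)$. It consists of an attack $A$ in $X$ whose events are labelled *heavy* or *light*, a $\sigma$-potential $\varphi$ for $A$ that respects $\mathcal D$, and a set $H$ of levels called *marks*. We require two conditions.

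**(W1)** The span of every heavy event contains a mark.

**(W2)** The value of a source is a mark unless its set lies in columns $\le a$. The value of a sink is a mark unless its set lies in columns $\ge b$.

The labels serve to respect the budget: heavy events will never be duplicated, and all additional events will be charged to light ones.

The first lemma splits the range of levels along a barrier.

**Lemma 3.** *Let $\varphi$ respect $\mathcal D$. Let $(Z^-,Z^+)$ be a barrier of $X$ with $\varphi\ge\lambda$ on $Z^+$ and $\varphi\le\lambda'$ on $Z^-$, where $\lambda\le\lambda'$. Let $[\alpha,\alpha']$ be an interval of levels, called the overlap, with*
$$
\alpha\le\lambda',\qquad\alpha'\ge\lambda,\qquad\alpha'-\alpha\ge K(\lambda'-\lambda).
$$
*Obtain $\mathcal D^-$ from $\mathcal D$ by clipping all values to $[0,\alpha']$ and adding the sink $(Z^+,\lambda)$. Obtain $\mathcal D^+$ by clipping to $[\alpha,U]$ and adding the source $(Z^-,\lambda')$.*

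*Then the correspondingly clipped potentials respect $\mathcal D^-$ and $\mathcal D^+$. Every attack that $\sigma'$-satisfies both demands $\sigma'/(1-1/K)$-satisfies $\mathcal D$.*

*Proof.* The first statement is immediate. For the second, let $B$ be such an attack, and let $P$ lead from a source of $\mathcal D$ with value $v$ to a sink with value $v'$. If $v'\le\alpha'$ or $v\ge\alpha$, one of the two demands already gives $\sigma'\ell_B(P)\ge v'-v$.

Otherwise $v<\alpha$ and $v'>\alpha'$, so $v'-v\ge K(\lambda'-\lambda)$. It then suffices to show
$$
\sigma'\ell_B(P)\ge v'-v-(\lambda'-\lambda).\tag{2}
$$
If $v\ge\lambda$, then $\mathcal D^+$ gives $\sigma'\ell_B(P)\ge v'-\alpha\ge v'-\lambda'$, which implies (2). If $v'\le\lambda'$, then $\mathcal D^-$ gives $\sigma'\ell_B(P)\ge\alpha'-v\ge\lambda-v$, which also implies (2).

In the remaining case, $P$ starts outside $Z^+$ and ends outside $Z^-$. Its first vertex in $Z^+$ therefore exists, and it lies in $Z^-$ by the barrier property. We split $P$ at this vertex. The first part contributes at least $\lambda-v$ by $\mathcal D^-$, and the second at least $v'-\lambda'$ by $\mathcal D^+$. Their sum gives (2). ∎

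The second lemma splits the window. For $|X|\ge2$, let $m=\lfloor(a+b)/2\rfloor$, and call $X_1=[a,m]$ and $X_2=[m,b]$ the *halves* of $X$.

A *cell* is a dyadic set of levels $W=\{j\delta,\dots,(j+1)\delta-1\}\subseteq\{0,\dots,U\}$, whose *size* $\delta$ is a power of two. We write $W^+=[\min W-\delta,\ \max W+\delta]$. Given $\varphi$, an attack $R$ *blocks* $W$ in a half if every path $P$ that traverses this half with all its levels in $W^+$ satisfies
$$
\ell_R(P)\ge\delta/(8K).
$$
An attack that blocks a cell also blocks its subcells.

**Lemma 4.** *Let $(A,\varphi,H,\sigma)$ be a witness for $\mathcal D$, with $|X|\ge2$ and $\sigma\le2K$. Let $\mathcal W$ be a family of disjoint cells covering all levels of $\varphi$. Suppose that every $W\in\mathcal W$ of size greater than one is blocked by $A$ in some half and satisfies $W^+\cap H=\emptyset$.*

*Then there are demands $\mathcal D_1,\mathcal D_2$ on the two halves, each with at most $8K|\mathcal W|$ additional terminals, that have witnesses $(A\cap X_i,\varphi_i,H,\sigma+1)$ with unchanged labels. Every attack that $\sigma'$-satisfies both also $\sigma'$-satisfies $\mathcal D$.*

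*Proof.* Divide each cell of size $\delta$ into at most $8K$ pieces of size $\max\{1,\delta/(8K)\}$. Let $f(v)$ be the largest level of the piece containing $v$ if its cell is blocked in $X_1$, and the smallest level otherwise. Thus $|f(v)-v|<\delta/(8K)$.

Both new demands inherit all terminals of $\mathcal D$. For each value $w$ taken by $f\circ\varphi$ in column $m$, consider the vertices of that column with this value. The one in the smallest row becomes a sink of $\mathcal D_1$, and the one in the largest row becomes a source of $\mathcal D_2$, both with value $w$.

A path contained in one half is covered by the inherited terminals. Any other path contains a vertex $z$ of column $m$. Put $w=f(\varphi(z))$. Using zero arcs, the part before $z$ extends to the new sink of value $w$, and the part after $z$ can be reached from the new source of value $w$. Adding the two inequalities proves the last assertion.

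It remains to construct the witnesses. On $X_1$, set
$$
\varphi_1(z)=\max\Big\{\varphi(z),\ \max_{P}\big(f(\varphi(z'))-(\sigma+1)\ell_A(P)\big)\Big\},
$$
where $P$ ranges over the paths from $z$ to vertices $z'$ of column $m$. This is a $(\sigma+1)$-potential with values in $\{0,\dots,U\}$, and it respects all old and new sinks.

Suppose that $\varphi_1(z)>\varphi(z)$. Let $P$ attain the maximum and end at level $v$, in a cell $W$ of size $\delta$. With $\eta=\delta/(8K)$, we have
$$
\eta>f(v)-v>\ell_A(P)+\big[\sigma\ell_A(P)-(v-\varphi(z))\big].\tag{3}
$$
The bracket is the sum of the slacks of the potential inequalities along $P$, and each slack is nonnegative. Hence $f(v)>v$, so $W$ has size greater than one and is blocked in $X_1$.

By (3), every suffix of $P$ has length and total slack less than $\eta$. All levels on $P$ therefore lie between $v-\sigma\eta\ge v-\delta/4$ and $v+\eta$, and so in $W^+$. This has two consequences.

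- The vertex $z$ is not in column $a$, because $W$ is blocked and $\ell_A(P)<\eta$.
- Both $\varphi(z)$ and $\varphi_1(z)\le f(v)$ lie in $W^+$, which contains no mark.

Thus $\varphi_1$ agrees with $\varphi$ in column $a$, and every comparison between the level of a vertex and a mark is unchanged. By (W2), all sources are respected. Condition (W1) is preserved, and (W2) holds for $\mathcal D_1$ because its new sinks lie in its last column.

On $X_2$, let $\varphi_2(z)$ be the minimum of $\varphi(z)$ and all values $f(\varphi(z'))+(\sigma+1)\ell_A(P)$, over paths $P$ from a vertex $z'$ of column $m$ to $z$. The symmetric argument shows that $\varphi_2\le\varphi$ agrees with $\varphi$ in column $b$ and preserves all comparisons with marks. It gives the second witness. ∎

### 3.3 The decomposition

We now show that the two splits can always be combined at small cost.

**Lemma 5.** *There is a bound $Q_0=O(K^5p^4)$ with the following property. Let $(A,\varphi,H,\sigma)$ be a witness for $\mathcal D$ with $h$ heavy and $k$ light events, where $|X|\ge2$, $|H|\le K$, and $\sigma\le2K$. Then there are at most four demands with witnesses such that:*

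- *(a) An attack that $\sigma'$-satisfies all of them $\sigma'(1-1/K)^{-2}$-satisfies $\mathcal D$.*
- *(b) Counted with multiplicity, the witnesses have at most $h$ heavy and $(1+3/K)k$ light events.*
- *(c) Each demand has at most $Q_0$ additional terminals. Each witness has at most $|H|+2$ marks and parameter at most $\sigma+1$.*
- *(d) Each witness either has window $X$ and at most $\frac23|A|$ events, or has a half of $X$ as its window and at most $2|A|$ events.*

*Proof.* We may discard events with empty span. Let $M=c_0K^2p^2$, where $c_0$ is an absolute integer constant fixed in Step 2. Define
$$
(g,\beta)=\begin{cases}\big(\lfloor k/K\rfloor,\ \lfloor k/(KM)\rfloor\big)&\text{if }k\ge KM,\\(0,0)&\text{otherwise.}\end{cases}
$$

**Step 1: Anchors.** Let $\mu$ be a median of the lower endpoints of the spans of $A$, or $0$ if $A$ is empty. At most $|A|/2$ spans lie entirely above $\mu$, and at most $|A|/2$ lie entirely below it. We declare the following levels to be *anchors*:

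- the levels $0$, $U$, $\mu$, and all marks;
- for each mark, the least and the greatest level covered by the heavy spans containing it, if there are any;
- every $(g+1)$-th entry in the sorted list of the $2k$ endpoints of light spans.

There are at most $6K$ anchors if $k\ge KM$, and at most $6KM$ otherwise. A *gap* is an open interval between consecutive anchors. Each gap contains at most $g$ endpoints of light spans. We claim the following.

> $(*)$ Suppose that each half is traversed by a path whose levels all lie in a gap $I$. Then at most $g$ events of $A$ have a span meeting $I$, and all of them are light.

By (P3), no span contains the closure of $I$. Hence every span meeting $I$ has an endpoint in $I$. Suppose that a heavy span meets $I$. It contains a mark $\gamma$, and by symmetry we may assume $\gamma\le\inf I$. The greatest level covered by a heavy span containing $\gamma$ is an anchor larger than $\inf I$, so it is at least $\sup I$. The span attaining it contains the closure of $I$, a contradiction. This proves $(*)$.

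**Step 2: Rigid cells.** A cell of size $\delta$ is *remote* if its distance from every anchor exceeds $4K\delta$. The *primary cells* are the maximal cells that are remote or have size one. They partition the levels.

For each size and each anchor, only $O(K)$ cells are too close to that anchor to be remote. Every primary cell is a child of such a cell. Hence there are $O(Kp)$ primary cells per anchor.

A cell is *rigid* if no attack with at most $\beta$ events blocks it in either half. A primary cell is *separating* if it contains two rigid cells of equal size with at least three cells of that size between them.

A primary cell that is not separating contains at most four rigid cells of each size. By repeatedly halving rigid cells, we partition it into at most $8p+1$ *leaves*, each of which has size one or is not rigid. In total, there are $O(Kp^2)$ leaves per anchor. We fix $c_0$ so that there are at most $M$ leaves when $k\ge KM$. In either case, there are $O(K^4p^4)$ leaves.

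**Step 3: A separating cell yields a barrier.** Let $C$ be separating. We construct a barrier of $X$, each side of which is a union of at most $2M+2$ elementary sets, such that
$$
\varphi\ge\min C^+\ \text{ on }Z^+,\qquad\varphi\le\max C^+\ \text{ on }Z^-.\tag{4}
$$

Let $W$ and $W'$ be the lower and the upper of the two rigid cells, and let $\delta$ be their size. Put $u=\max W^+$ and $u'=\min (W')^+$. Then $u'-u\ge\delta$.

Since $C$ is remote, $C^+$ lies in a gap. The empty attack does not block $W$ in either half, so $(*)$ applies to this gap. Hence at most $g$ events of $A$ have a span meeting $[u,u']$. We cut the two halves into a total of at most $2M+2$ consecutive windows, each containing at most $\beta$ of these events. This is possible because either $g=0$, or $\beta\ge1$ and $g\le2M\beta$.

Consider one such window $Y$. Let $z$ be the vertex of its first column that has the largest row among those of level at most $u$. Let $z'$ be the vertex of its last column that has the smallest row among those of level at least $u'$. Both exist, since rigidity provides traversing paths with levels in $W^+$ and in $(W')^+$.

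By (P2), applied to $[u,u']$, some attack with at most $\beta$ events makes the distance from $z$ to $z'$ at least $\delta/\sigma\ge\delta/(2K)$. Since $|Y|<|X_0|$, the library contains $R=R(z,z',\beta)$. With $\chi=\operatorname{dist}_R(z,\cdot)$ and $\theta=\delta/(8K)$, we obtain $\chi(z')\ge2\theta$.

The attack $R$ has at most $\beta$ events, so it blocks neither rigid cell. Thus $Y$ is traversed by a path $P$ with levels in $W^+$ and by a path $P'$ with levels in $(W')^+$, both of length less than $\theta$ under $R$. The start of $P$ can be reached from $z$ by zero arcs, and $z'$ can be reached from the end of $P'$ by zero arcs. Therefore
$$
\chi<\theta\ \text{ on }P,\qquad\chi>\theta\ \text{ on }P'.
$$

Now consider the barrier (1) given by $R$ and $\theta$, and apply (P1).

- A vertex with $\chi\le\theta$ has a smaller row than the vertices of $P'$ in its column. Its level is thus at most $\max C^+$.
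- A vertex with $\chi>\theta$ has a larger row than the vertices of $P$ in its column. Its level is thus at least $\min C^+$.
- Any other vertex of $Z^+$ is the tail $(i-1,\tau-1)$ of an event with $\chi(i,\tau)>\theta$. The path $P$ enters column $\tau$ in a row less than $i$, so it leaves column $\tau-1$ in a row at most $i-1$. Hence this tail also has level at least $\min C^+$.

Taking unions over all windows $Y$ proves (4).

**Step 4: Splitting the levels.** The anchor $\mu$ forms a primary cell of size one, so every separating cell lies above or below it.

If there is a separating cell above $\mu$, let $C$ be the lowest one, let $\Delta$ be its size, and put $\xi'=\min C^+$. Apply Lemma 3 to the barrier of $C$, with $\lambda=\xi'$, $\lambda'=\xi'+3\Delta$, and overlap $[\xi'-3K\Delta,\ \xi']$. This splits off an *upper* demand. If there is no such cell, put $\xi'=U$ and do not split.

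If there is a separating cell below $\mu$, let $\bar C$ be the highest one, let $\bar\Delta$ be its size, and put $\xi=\max\bar C^+$. Apply Lemma 3 to the remaining demand and the barrier of $\bar C$, with $\lambda=\xi-3\bar\Delta$, $\lambda'=\xi$, and overlap $[\xi,\ \xi+3K\bar\Delta]$. The bounds (4) survive the first clipping because $\xi<\mu\le\xi'$. This splits off a *lower* demand. If there is no such cell, put $\xi=0$.

What remains is the *middle* demand, whose potential is $\varphi$ clipped to $[\xi,\xi']$. Each of these demands receives the events of $A$ whose spans meet its clipping interval. Its marks are the clipped marks of $H$ and the at most two values of its new terminals. By (P2) and Lemma 3, these are witnesses.

By remoteness, each overlap lies in the same gap as its separating cell, and $(*)$ applies to that gap. An event is given to several demands only if its span meets the overlaps between them. Hence no heavy event is duplicated, and at most $2g$ additional copies of light events arise.

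The span of an event in the upper witness either meets the gap of $C$ or lies entirely above $\mu$. This witness therefore has at most $|A|/2+g\le\frac23|A|$ events. The same holds for the lower witness.

**Step 5: Splitting the middle window.** No primary cell meeting $[\xi,\xi']$ is separating, so the levels in this interval are covered by leaves. For each of these leaves of size greater than one, add to the middle witness at most $\beta$ events of $X$ that block it in some half. Label the newly added events light. Their number is zero if $k<KM$, and at most $M\beta\le k/K$ otherwise. Adding events preserves the witness.

Next, repeatedly halve every cell $W$ of size greater than one for which $W^+$ contains $\xi$ or $\xi'$. At most six cells of each size are halved, so the number of cells grows by at most $6p$. Discard the cells disjoint from $[\xi,\xi']$.

Every remaining cell $W$ of size greater than one has $W^+\subset(\xi,\xi')$, so clipping does not affect whether it is blocked. It also lies in a remote cell, so $W^+$ contains no mark of the middle witness. Lemma 4 therefore splits the middle demand into two demands on the halves.

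We keep these two demands, together with the upper and lower demands if they exist. Lemmas 3 and 4 give (a). The number of light events is at most $k+2g+k/K$, which gives (b). Each demand gains at most $2(2M+2)+8K\cdot O(K^4p^4)=O(K^5p^4)$ terminals, which gives (c). The middle witness has at most $|A|+k/K\le2|A|$ events, which completes (d). ∎

### 3.4 The approximation guarantee

*Proof of Lemma 2.* We prove the following statement by induction on $r=0,\dots,\rho$. Suppose that $\mathcal D$ has at most $2+(\rho-r)Q_0$ terminals and a witness with $h$ heavy and $k$ light events such that
$$
|H|\le q+2(\rho-r),\qquad\sigma\le K+\rho-r,\qquad|A|\cdot3^{\lceil\log|X|\rceil}<(3/2)^r.\tag{5}
$$
Then, for $j=\min\{N,\lfloor h+(1+3/K)^rk\rfloor\}$, the entry $B_r[\mathcal D,j]$ has stretch at most
$$
(K+\rho)(1-1/K)^{-2r}.
$$

The attack of a witness $\sigma$-satisfies its demand. If $|A|\le1$, this attack is considered in table $B_0$, and later tables are at least as good. This covers the cases $r=0$ and $|X|=1$.

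Otherwise, apply Lemma 5. Its hypotheses hold because $q+2\rho\le K$. By (c) and (d), the new demands satisfy the induction hypothesis for $r-1$. By (b), the union of their table entries has at most $j$ events. By (a), this union has the claimed stretch. It is considered in table $B_r$, which completes the induction.

It remains to find a witness for $\mathcal D_0$. We may assume that $A^*$ lies in $X_0$. The function
$$
\varphi^*=K\min\{L,\ \operatorname{dist}_{A^*}(z_0,\cdot)\}
$$
is a $K$-potential with $\varphi^*(z_0)=0$ and $\varphi^*(z_1)=KL$. Discard events with empty span. Label an event of $A^*$ heavy if its span contains a multiple of $KL/q$, and light otherwise. Let there be $h$ heavy and $k^*$ light events.

Each light span lies inside one of the $q$ intervals between consecutive multiples of $KL/q$. Choose an interval containing at least $k^*/q$ of them. We collapse this interval: levels in it are mapped to its lower endpoint, and levels above it are decreased by $KL/q$. This map is nondecreasing and does not enlarge differences. The resulting function is therefore a $K$-potential even after the light events in the chosen interval are deleted.

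With the $q$ images of the multiples of $KL/q$ as marks, we obtain a witness for $\mathcal D_0$ with at most $(1-1/q)k^*$ light events. It satisfies (5) for $r=\rho$, since $N\cdot3^{\lceil\log N\rceil}\le3N^{2.6}<(3/2)^\rho$. As $3\rho/K\le1/q$, the required budget is at most
$$
h+(1+3/K)^\rho(1-1/q)k^*\le h+e^{1/q}(1-1/q)k^*\le h+k^*\le\Gamma.
$$
The stretch of a table entry does not increase with its budget. Hence the output $B$ satisfies
$$
\operatorname{dist}_B(z_0,z_1)\ge\Big(1-\frac1q\Big)L\cdot\frac K{K+\rho}\Big(1-\frac1K\Big)^{2\rho}\ge\Big(1-\frac1q\Big)\Big(1-\frac{3\rho}K\Big)L\ge\Big(1-\frac1q\Big)^2L.\qquad∎
$$

*Proof of Theorem 1.* Scale the data to integers. If $\operatorname{Adv}(\mathbf y)=0$, every scenario is optimal. Otherwise, we try all powers of two $V$ up to the sum of all coefficients and return the best scenario found. One of them satisfies $V\le\operatorname{Adv}(\mathbf y)\le2V$.

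Let $q$ be the least power of two with $q\ge3/\varepsilon$. Replace each nominal cost and each deviation $c$ by
$$
\big\lfloor 2nq\min\{c,2V\}/V\big\rfloor\le4nq.
$$
Consider a schedule of original cost $F$ under some attack. Its new cost, multiplied by $V/(2nq)$, lies between $\min\{F,2V\}-V/q$ and $F$. The rounding therefore loses at most a factor $1-1/q$. All finite distances are now at most $8nqN$.

Process the widths $1,\dots,N$ in increasing order. For each pair of vertices at the current width and each budget, apply Lemma 2 with all $L\le8nqN$ and keep the best attack. For a pair without a connecting path, keep the empty attack. Since $(1-1/q)^2\ge1/2$, the results extend the library to the next width. No library entries are needed for width one.

This makes polynomially many calls to Lemma 2. The attack found for $(0,0)$, $(n,N)$ and budget $\Gamma$ has original value at least $(1-1/q)^3\operatorname{Adv}(\mathbf y)\ge(1-\varepsilon)\operatorname{Adv}(\mathbf y)$. ∎

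### 3.5 A formulation for discrete budgeted uncertainty

Theorem 1 can take over the role that duality plays for continuous budgets. We use the standard linearization of Boolean circuits (see, e.g., Yannakakis, 1991).

**Corollary 6.** *Within the time bound of Theorem 1, one can construct a mixed-integer linear program whose only integer variables are the ordering variables $\mathbf y$. Its optimal value lies in $[(1-\varepsilon)\operatorname{OPT},\operatorname{OPT}]$, and the ordering $\mathbf y^*$ of every optimal solution satisfies*
$$
\operatorname{Adv}(\mathbf y^*)\le\operatorname{OPT}/(1-\varepsilon).
$$

*Proof.* Scale the data to integers. Let $F(\mathbf y)$ be the optimal second-stage cost in the scenario returned by Theorem 1. Then $(1-\varepsilon)\operatorname{Adv}(\mathbf y)\le F(\mathbf y)\le\operatorname{Adv}(\mathbf y)$.

The algorithm is deterministic. In time polynomial in its running time, we can therefore build a circuit of AND and NOT gates with input $\mathbf y$ and two kinds of output: the binary digits of $F(\mathbf y)$, and a bit indicating whether $\mathbf y$ is an ordering that admits a schedule.

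Introduce a continuous variable for each gate. A gate $w=\neg u$ becomes $w=1-u$, and a gate $w=u\wedge v$ becomes
$$
0\le w,\qquad w\le u,\qquad w\le v,\qquad w\ge u+v-1.
$$
For binary $\mathbf y$, these constraints force the correct value of every gate. We fix the feasibility bit to one and minimize the number encoded by the output digits. The program then minimizes $F$. Finally,
$$
(1-\varepsilon)\operatorname{OPT}\le(1-\varepsilon)\operatorname{Adv}(\mathbf y^*)\le F(\mathbf y^*)\le\operatorname{OPT}.\qquad∎
$$

In particular, for fixed $\varepsilon$, the cases $\operatorname{OPT}\le V$ and $\operatorname{OPT}>V/(1-\varepsilon)$ can be distinguished in nondeterministic quasi-polynomial time: guess $\mathbf y$ and check that $F(\mathbf y)\le V$. If this gap problem were $\Sigma_2^p$-hard under polynomial-time many-one reductions, all of $\Sigma_2^p$ would lie in nondeterministic quasi-polynomial time.

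## 4 Time-slot and activity attacks

Rodríguez-Ballesteros et al. (2026) also consider *time-slot attacks*, with $c_{jt}=\underline c_{jt}+\tilde c_{jt}\tilde\delta_t$, and *activity attacks*, with $c_{jt}=\underline c_{jt}+\bar c_{jt}\bar\delta_j$. In both cases, at most $\Gamma$ of the binary attack variables equal one. Their Theorem 4 shows that the adversarial problem with time-slot attacks is NP-hard. The next result shows that Theorem 1 does not extend to either variant, unless NP has quasi-polynomial-time algorithms.

**Theorem 7.** *For every fixed $\varepsilon>0$, the adversarial problem with time-slot attacks is NP-hard to approximate within $n^{1/4-\varepsilon}$. The same holds for activity attacks. Both statements hold for unit durations and cost coefficients in $\{0,1\}$.*

*Proof.* Let a graph with vertices $1,\dots,\nu$ and $m\ge1$ edges be given. We construct an instance with $n,T=O(\nu^4)$ whose adversarial value equals the independence number of the graph. The theorem follows because this number is NP-hard to approximate within $\nu^{1-\varepsilon}$ for every fixed $\varepsilon>0$ (Zuckerman, 2007).

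**Construction.** Set
$$
\Gamma=m\,(3\nu(\nu+2)+1),\qquad S=3\nu+\Gamma,\qquad n=2(S+3\nu+1),\qquad T=n+S.
$$
The activities have unit duration and are ordered $0,\dots,n-1$. Event $(i,s)$, with $0\le s\le S$, starts activity $i$ at time $i+s$.

For each vertex $v$, the *lane* of $v$ consists of the events
$$
e(v,s,b)=\big(2(s+3v)+b,\ s\big),\qquad0\le s\le S,\quad b\in\{0,1\}.
$$
The start time of this event is $3(s+2v)+b$.

For activity attacks, put $\kappa=3$ and let *target* $(g,b)$ be activity $2g+b$. For time-slot attacks, put $\kappa=2$ and let target $(g,b)$ be slot $3g+b$. In both cases, $e(v,s,b)$ is affected precisely by target $(g,b)$, where $g=s+\kappa v$. We call $g$ the *group* of the event.

The groups $3\nu+1,\dots,S$ are *active*. We divide them into $3\nu(\nu+2)+1$ *rounds* of $m$ consecutive groups. Within each round, the groups are assigned bijectively to the edges. Let $u_0(g),u_1(g)$ be the endpoints of the edge of group $g$. The costs are as follows.

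- If $g$ is not active, $e(v,s,0)$ has nominal cost one.
- If $g$ is active, $e(v,s,b)$ has deviation one whenever $v\ne u_{1-b}(g)$.
- All other nominal costs and deviations are zero.

**Staircases.** Fix a scenario. A *staircase* is a family of events $(i(s),s)$, $0\le s\le S$, of cost one with $i(s)$ nondecreasing. We claim that the optimal second-stage cost equals the maximum number of disjoint staircases.

For a schedule with idle times $s_i$, the map $s\mapsto s_{i(s)}$ is a nondecreasing map of $\{0,\dots,S\}$ to itself, and so it has a fixed point. Thus every schedule meets every staircase.

Conversely, let $F(i,s)$ be the minimum cost of scheduling activities $0,\dots,i$ with idle times at most $s$, where $F(-1,s)=0$. This function is nonincreasing in $s$, and $F(i,s)-F(i-1,s)$ is at most the cost of event $(i,s)$. If the optimal cost is $L$, the maps $i_j(s)=\min\{i:F(i,s)\ge j\}$ for $j=1,\dots,L$ therefore give disjoint staircases. This proves the claim.

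**From an independent set to an attack.** Let $I$ be independent. In each active group $g$, attack a target $(g,b)$ with $u_{1-b}(g)\notin I$. This uses $\Gamma$ attacks, and the lane of every vertex of $I$ contains a staircase. The value is at least $|I|$.

**From an attack to an independent set.** Suppose that an attack yields $L$ disjoint staircases, where $1\le L\le\nu+1$. A step of a staircase from $e(v,s,b)$ to $e(v',s+1,b')$ requires $6(v-v')\le2+b'-b\le3$, so $v'\ge v$.

Its group therefore increases strictly, from at most $3\nu$ to more than $S$. It skips at most $3\nu$ groups in total, and every change of lane skips a group.

Every active group visited by a staircase has an attacked target. Hence at most $3\nu$ active groups have no attacked target. There are exactly $\Gamma$ active groups, so at most $3\nu$ of them have two.

It follows that at most $3\nu(\nu+2)$ active groups have two attacked targets or are skipped by one of the $L$ staircases. Some round contains no such group. In this round, every staircase visits all groups within a single lane, and every group has exactly one attacked target.

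These $L$ lanes are distinct because the staircases are disjoint. They do not include both endpoints of an edge, since attacking only $(g,b)$ leaves the lane of $u_{1-b}(g)$ without an event of cost one in group $g$. We obtain an independent set of size $L$. Hence the adversarial value cannot exceed the independence number. ∎

## 5 Conclusions

We have shown that the discrete adversarial problem for scheduling with start-time dependent costs has a quasi-polynomial-time approximation scheme that respects the budget exactly. As a result, the two-stage problem can be solved to any fixed accuracy by one mixed-integer program of quasi-polynomial size. This depends on each attack affecting a single activity–time pair. With time-slot or activity attacks, evaluating an ordering is NP-hard even up to a polynomial factor.

The exponents in our bounds are large, and the formulation is not intended for direct computation. The main open question is whether the adversarial problem has a polynomial-time approximation scheme, which would give approximate formulations of polynomial size. It would also be interesting to extend the method to attacks on execution-time costs and to shortest path interdiction on general planar digraphs.
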